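# The price of unbiased data augmentation: Sharp limits on implicit spectral regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation (DA) acts on least squares as a quadratic penalty built from the training data. Lin, Kaushik, Dyer and Muthukumar showed that this penalty reshapes the covariance spectrum, proposed designing augmentations around this effect, and recommended debiasing them for regression. We determine how much such design can gain when the eigenbasis of the covariance is unknown. For every Gaussian design with bounded signal-to-noise ratio, no unbiased linear augmentation improves on tuned Gaussian noise injection by more than a factor $O(\Gamma)$, where $\Gamma-1$ is the largest ratio of an eigenvalue to the sum of those after it. This factor is a constant for isotropic, power-law and geometric spectra. It is also sharp, because the random rotation of Lin et al. attains it. Biased augmentations escape the limit. A random crop with signed rescaling and noise attains the minimax rate under source conditions of arbitrarily high order. It polynomially outperforms every unbiased linear augmentation, including its own debiased versions.

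## 1 Introduction

Data augmentation is one of the most common ways to regularize a model. For linear regression, adding Gaussian noise to the inputs is the same as ridge regression [5]. Lin et al. [13] extended this correspondence to general stochastic augmentations. Masking, cutout and rotation each induce a Tikhonov penalty that depends on the sample, so they can respond to a covariance that their designer never saw.

This suggests that a well-designed augmentation could be much better than ridge regression. Lin et al. offer their framework as a tool for such design, and introduce a random rotation as a first example. They also advise making augmentations *unbiased*, so that $\mathbb E g(x)=x$. Their bound for biased augmentations carries extra distribution-shift terms, and they ask whether it is tight.

In this paper we optimize over all unbiased linear augmentations. The best of them beats Gaussian noise by more than a constant only if some eigenvalue outweighs the rest of the spectrum below it. The obstruction is unbiasedness itself: a simple biased augmentation does polynomially better.

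### 1.1 Main contributions

- In Section 4.2 we show that every unbiased linear augmentation, averaged over the unknown eigenbasis, is no better than a spectral filter that is constrained to resemble ridge. This holds for any fixed design. It needs no concentration of the augmentation covariance.
- In Section 4.3 we deduce a lower bound on the test error for every spectrum, signal and dimension. Tuned Gaussian noise matches it up to $O(\Gamma)$. Section 5.1 shows that the factor $\Gamma$ is necessary.
- In Section 4.4 we show that biased augmentations whose mean is a multiple of $x$ still saturate at the ridge rate. We then construct a biased augmentation, the *signed crop*, that does not.
- In Section 5.2 we conclude that debiasing can increase the risk by a polynomial factor, and that Theorem 2 of [13] is not tight in general.

### 1.2 Notation

There are $n$ examples in dimension $p$, and $d=\min(n,p)$. We write $\|x\|_H^2=x^\top Hx$, $H^\dagger$ for the pseudoinverse, $\mathrm{eig}_j(H)$ for the $j$-th largest eigenvalue, and $\preceq$ for the Loewner order. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that may change between lines. These constants are absolute, except that they may depend on the decay exponent $\alpha$ and the block count $K$ where those appear. We always assume that $n$ exceeds such a constant.

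## 2 Related Work

### 2.1 Data augmentation

**Analysis of a given augmentation.** The closest work is [13], whose estimator we study. Chen et al. [7] explain invariant augmentations through variance reduction, and Wu et al. [21] analyze deterministic linear transformations. Huang et al. [8] and Morisset et al. [15] describe the risk of broad classes of schemes in high dimension, the latter including biased ones. These works evaluate a specified augmentation. We know of no earlier lower bound that holds uniformly over augmentations with data-dependent penalties, and no earlier separation between the best biased and the best unbiased augmentation.

**Optimal fixed penalties.** Wu and Xu [19] optimize a deterministic Tikhonov matrix using knowledge of the covariance and the signal prior. Here the orientation of the problem can enter the penalty only through the data.

### 2.2 Regularization in overparameterized models

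**Instance-wise bounds.** Tsigler and Bartlett [17], building on [3], characterize the risk of ridge regression up to constants. Our Theorem 2 extends a lower bound of that form from ridge to every unbiased linear augmentation. Wu et al. [20] prove that gradient descent dominates ridge, and Kim et al. [9] prove that principal component regression dominates all monotone spectral filters. Those papers compare filters with each other. We ask which filters an augmentation can imitate.

**Saturation and extrapolation.** Ridge regression cannot exploit smoothness beyond a fixed order [4, 12]. Bach [2] removes this limitation by Richardson extrapolation, and we use his weights. Ensembles of sketched ridge estimators are studied in [16]. Our observation is that one augmentation, trained once, computes an extrapolated ensemble.

**Tools.** We use averaging over a group in the manner of Hunt and Stein [11], concavity of Schur complements [1], and weak majorization [14]. The sign-symmetry and leave-one-column-out arguments come from [3, 17, 22].

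## 3 Problem Setup

### 3.1 Least squares with linear augmentations

As in [13], an augmentation distribution $\mathcal G$ defines the estimator
$$\hat\theta\in\arg\min_\vartheta\ \sum_{i=1}^n\mathbb E_{g\sim\mathcal G}\big(\langle g(x_i),\vartheta\rangle-y_i\big)^2. \tag{1}$$
If the minimizer is not unique, we take the one of least norm.

**Definition 1 (Linear augmentation).** $\mathcal G$ is *linear* if $g(x)=Ax+b$, where the random pair $(A,b)$ has finite second moments, its law does not depend on the training data, and $\mathbb E[b\mid A]=0$. Its *mean* is $M=\mathbb EA$. It is *unbiased* if $M=I$.

No other structure is imposed on $A$. Table 1 shows how the case studies of [13] fit the definition.

| Augmentation | $A$ | $b$ | Mean |
|---|---|---|---|
| White or correlated noise | $I$ | Gaussian | $I$ |
| Random mask, cyclic cutout | diagonal | $0$ | multiple of $I$ |
| Salt-and-pepper | diagonal | Gaussian on masked entries | $I$ |
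| Random rotation | orthogonal | $0$ | multiple of $I$ |
| Signed crop (Section 4.4) | diagonal | Gaussian on kept entries | not a multiple of $I$ |

*Table 1: Examples of linear augmentations.*

If the inputs have second-moment matrix $S$, the augmentation covariance of [13] is
$$\mathcal C(S)=\mathbb E\big[(A-M)S(A-M)^\top\big]+\mathbb E[bb^\top].$$
For unbiased $\mathcal G$, the estimator is $\hat\theta=(S+\mathcal C(S))^\dagger\frac1n\sum_i x_iy_i$.

### 3.2 Risk under an unknown eigenbasis

Fix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$, a signal $\theta\in\mathbb R^p$, and $\sigma>0$. Let $X$ have $n$ independent $\mathcal N(0,\Lambda)$ rows, and let $y=X\theta+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$.

The learner sees $(XU^\top,y)$, where $U$ is an independent Haar orthogonal matrix. The covariance is thus $\Sigma=U\Lambda U^\top$ and the target is $\theta^*=U\theta$. Define
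$$\mathrm{MSE}(\mathcal G)=\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2=\mathbb E\|U^\top\hat\theta-\theta\|_\Lambda^2 .$$

The designer of $\mathcal G$ may know $n,\Lambda,\theta$ and $\sigma$. Only $U$ is hidden. A lower bound on $\mathrm{MSE}$ also holds for the worst $U$. An upper bound holds for every fixed $U$ if the augmentation is applied in a random basis drawn once before training.

We write $\mathrm{noise}_\mu$ for $g(x)=x+\sqrt\mu\,\xi$ with $\xi\sim\mathcal N(0,I)$. It gives ridge regression at level $\mu$, whose risk does not depend on $U$.

## 4 Main Results

### 4.1 Spectral quantities of interest

From now on, $S=X^\top X/n=\sum_{j\le d}s_jv_jv_j^\top$ with $s_1\ge\dots\ge s_d>0$.

**Definition 2 (Gap factor).** For a non-increasing positive sequence $a$ of length at least $m$, let
$$\Gamma_m(a)=1+\max_{l<m}\frac{a_l}{\sum_{i>l}a_i},\qquad \Gamma_1(a)=1.$$
The gap factor of the problem is $\Gamma=\Gamma_d(\lambda)$.

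We have $\Gamma\le2$ for isotropic data, $\Gamma\le1+2^\alpha$ for $\lambda_j=j^{-\alpha}$, and $\Gamma\le1+1/q$ for $\lambda_j=q^j$. A spiked spectrum with a flat tail has $\Gamma\le2$ once the total mass of the tail exceeds the largest spike.

Set $\lambda_j=0$ for $j>p$, and let $N=4n$. Define
$$\tau=\lambda_N+\frac1n\sum_{i>N}\lambda_i,\qquad B(\mu)=\sum_{j\le p}\frac{\mu^2\lambda_j\theta_j^2}{(\lambda_j+\mu)^2},\qquad V(\mu)=\frac1n\sum_{j\le p}\frac{\lambda_j^2}{(\lambda_j+\mu)^2}.$$
Here $\tau$ is the regularization supplied by the tail of the spectrum, and $B$ and $V$ are the usual bias and variance expressions for ridge.

### 4.2 A reduction from augmentations to spectral filters

**Theorem 1 (Spectral constraints on unbiased DA).** *Let $\mathcal G$ be unbiased and linear, and let $X$ be any fixed matrix of rank $d$. There are numbers $1\ge h_1\ge\dots\ge h_d\ge0$, depending only on $\mathcal G$ and $s=(s_j)$, for which $H=\sum_jh_jv_jv_j^\top$ satisfies the following.*

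*(a) For every $\beta\in\mathbb R$,*
$$\mathbb E_{U,\varepsilon}\|\beta U^\top\hat\theta-\theta\|_\Lambda^2\ \ge\ \mathbb E_\varepsilon\|\beta HX^\dagger y-\theta\|_\Lambda^2 .$$

*(b) For every $m\le d$ there is $\nu\ge0$ such that*
$$h_j\ge\frac1{4\sqrt{\Gamma_m(s)}}\,\frac{s_j}{s_j+\nu}\quad(j\le m),\qquad 1-h_j\ge\frac1{4\sqrt{\Gamma_m(s)}}\,\frac{\nu}{s_j+\nu}\quad(j\le d).$$

*(c) For $2\le k\le d$ and $\eta=\min_{l<k}s_{l+1}/s_l$,*
$$h_1-h_2\ \ge\ \eta\Big(1-\frac{s_2}{s_1}\Big)\frac{s_k}{s_2}\,(h_1-h_k).$$

The number $h_j$ governs the variance in direction $v_j$, and $1-h_j$ governs the bias. Part (b) says that a single ridge level does nearly as well on both.

The reason is that the induced penalty is monotone and concave in $S$. A sample in which $v$ is a strong direction dominates, up to the gap factor, a mixture of rotated samples in which $v$ is a weak direction. An augmentation that penalizes weak directions must therefore penalize strong ones too. The proof is in Appendix B.1.

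### 4.3 Regression with unbiased augmentations

**Theorem 2 (Gaussian noise is optimal up to the gap factor).** *Let $R^\star=\inf_{\mu\ge\tau}\,[B(\mu)+\sigma^2V(\mu)]$. For all $p,\Lambda,\theta,\sigma$ and every unbiased linear $\mathcal G$,*
$$\mathrm{MSE}(\mathcal G)\ \ge\ \frac c\Gamma\,R^\star .$$
*Moreover, with $\mathrm{SNR}=\|\theta\|_\Lambda^2/\sigma^2$,*
$$\inf_{\mu>0}\mathrm{MSE}(\mathrm{noise}_\mu)\ \lesssim\ \max(1,\mathrm{SNR})\,R^\star\ \lesssim\ \Gamma\max(1,\mathrm{SNR})\,\mathrm{MSE}(\mathcal G).$$

The comparison holds instance by instance, in both the underparameterized and overparameterized regimes. Unlike Theorem 1 of [13], it has no approximation error and no condition-number hypothesis. The proof is in Appendix B.2.

### 4.4 Regression with biased augmentations

Masks and rotations that are not rescaled have mean $aI$. This kind of bias multiplies the estimator by a scalar, which can cancel the shrinkage along one eigenvector. It cannot do so along two.

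**Theorem 3 (Scalar bias still saturates).** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $p\ge n$, $\sigma=1$ and $\theta=e_1+e_2$. Every linear $\mathcal G$ whose mean is a multiple of $I$ satisfies*
$$\mathrm{MSE}(\mathcal G)\gtrsim n^{-2\alpha/(2\alpha+1)} .$$

The proof is in Appendix B.3. A mean that differs across blocks of coordinates behaves very differently.

**Definition 3 (Signed crop).** Let $K\ge2$ divide $p$. Split the coordinates into $K$ equal blocks with projections $P_1,\dots,P_K$, and put $w_k=(-1)^{k-1}\binom Kk$. The augmentation $\mathrm{crop}_{K,\mu}$ draws $k$ uniformly from $\{1,\dots,K\}$ and $\xi\sim\mathcal N(0,I)$, and returns
$$g(x)=\frac1{w_k}P_k\Big(x+\sqrt{k\mu/K}\;\xi\Big).$$

For $K=2$, it adds noise and then either keeps the first block and halves it, or keeps the second block and negates it.

**Theorem 4 (Risk of the signed crop).** *If $p\ge n$ and $\mu\ge\mathrm{tr}(\Lambda)/n$, then*
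$$\mathrm{MSE}(\mathrm{crop}_{K,\mu})\lesssim\sum_j\lambda_j\theta_j^2\Big(\frac\mu{\lambda_j+\mu}\Big)^{2K}+\frac{\sigma^2}n\sum_j\frac{\lambda_j}{\lambda_j+\mu}+\frac{\|\theta\|^2\,\mathrm{tr}\Lambda}n .$$

The bias term now has exponent $2K$, whereas $B(\mu)$ has exponent $2$. The proof is in Appendix C.1.

## 5 Case Studies

### 5.1 Random rotation

For even $p$, the rotation of [13, Section 5.5] can be written as $x\mapsto\cos\phi\,x+\sin\phi\,Jx$. Here $J=\sum_i(o_{2i-1}o_{2i}^\top-o_{2i}o_{2i-1}^\top)$ for a Haar basis $(o_i)$. Dividing by $\cos\phi$ makes it unbiased. Since $Jx$ is uniform on the sphere of radius $\|x\|$ in $x^\perp$, the unbiased version has
$$\mathcal C(S)=\kappa\,\big(\mathrm{tr}(S)I-S\big),\qquad\kappa=\frac{\tan^2\phi}{p-1}.$$
Call this augmentation $\mathrm{rot}_\kappa$. It penalizes a dominant eigenvector far less than the others, which is the only freedom that Theorem 2 leaves.

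**Proposition 1 (The gap factor is attained).** *Let $p$ be large and even. Take $n=p^5$, $\sigma=1$, $\theta=e_1$, and $\Lambda=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$ with $\epsilon=(p-1)^{-2}$. Then $\Gamma=p$ and $\mathrm{SNR}=1$, and for $\kappa=p^{-3/2}$,*
$$\inf_{\mu>0}\mathrm{MSE}(\mathrm{noise}_\mu)\gtrsim\Gamma\cdot\mathrm{MSE}(\mathrm{rot}_\kappa).$$

The largest possible gain of an unbiased linear augmentation over Gaussian noise is therefore of order exactly $\Gamma$. The proof is in Appendix C.2.

### 5.2 Signed crop on power-law spectra

**Corollary 1 (Debiasing has a polynomial cost).** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, let $\sigma=1$, and let $p\ge n$ be divisible by $K$.*

*(i) Suppose $\sum_j\lambda_j^{1-2r}\theta_j^2\lesssim1$ for some $r\in[1/2,K]$. Then $\mu=n^{-\alpha/(2r\alpha+1)}$ gives*
$$\mathrm{MSE}(\mathrm{crop}_{K,\mu})\lesssim n^{-2r\alpha/(2r\alpha+1)}.$$

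*(ii) For $\theta=e_1+e_2$ and $\mu=n^{-\alpha/(2K\alpha+1)}$, every unbiased linear $\mathcal G$ satisfies*
$$\mathrm{MSE}(\mathcal G)\gtrsim n^{\frac1{2\alpha+1}-\frac1{2K\alpha+1}}\ \mathrm{MSE}(\mathrm{crop}_{K,\mu}).$$

*Proof.* The three terms in Theorem 4 are $O(\mu^{2r})$, $O(\mu^{-1/\alpha}/n)$ and $O(1/n)$. This gives (i). For (ii), combine (i) at $r=K$ with Theorem 3. ∎

The rate in (i) is the minimax rate under this source condition [6, 20]. The exponent in (ii) approaches $1/3$ as $\alpha\to1$ and $K\to\infty$. Part (ii) applies to both natural ways of debiasing the crop, namely $M^{-1}g(x)$ and $g(x)-Mx+x$.

## 6 The good, the bad and the ugly sides of unbiasedness

### 6.1 The good: one parameter is enough

When the gap factor and the signal-to-noise ratio are bounded, tuning one noise variance recovers, up to a constant, whatever a search over unbiased linear augmentations could find.

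### 6.2 The bad: adaptivity does not replace prior knowledge

In the same regime, the dependence of the penalty on the data is worth only a constant. Larger gains require information about the eigenbasis. The non-uniform mask of [13, Corollary 2] uses such information, since it is told which coordinates carry the signal.

### 6.3 The ugly: distribution shift does not measure harm

The bound in [13, Theorem 2] has the form $R_1^2(\sqrt{\mathrm{MSE}^o}+R_2)^2$. From their definitions, $R_1\ge1$ and $R_2\ge\|(I-M)^\top\theta^*\|_\Sigma$. The signed crop has $\|M\|\le1/K$. In the setting of Corollary 1(ii), Cauchy–Schwarz therefore gives, for every $U$,
$$\|(I-M)^\top\theta^*\|_\Sigma^2\ \ge\ \frac{\big(\theta^{*\top}(I-M)\theta^*\big)^2}{\|\theta^*\|_{\Sigma^{-1}}^2}\ \ge\ \frac1{1+2^\alpha}.$$
That bound stays above a constant, while the true risk is $O(n^{-2K\alpha/(2K\alpha+1)})$. This answers the tightness question of [13] in the negative.

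## 7 Conclusions and Future Work

Without knowledge of the eigenbasis, unbiased linear augmentations gain at most the gap factor over ridge regression, and random rotation attains this gain. Biased linear augmentations can be minimax optimal where ridge saturates.

Our lower bounds concern squared-loss regression. They do not cover classification error, nonlinear augmentations, or augmentations whose law is fitted to the whole training set. It would be interesting to know whether an unbiased nonlinear augmentation can match the signed crop.

## References

[1] W. N. Anderson and G. E. Trapp. Shorted operators II. *SIAM J. Appl. Math.*, 1975.

[2] F. Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835.

[3] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[4] F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 2007.

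[5] C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.

[6] G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.

[7] S. Chen, E. Dobriban and J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.

[8] K. H. Huang, P. Orbanz and M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134.

[9] J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[10] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[11] E. Lehmann and G. Casella. *Theory of Point Estimation*. Springer, 1998.

[12] Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge regression. arXiv:2405.09362.

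[13] C.-H. Lin, C. Kaushik, E. L. Dyer and V. Muthukumar. The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective. *JMLR*, 2024. arXiv:2210.05021.

[14] A. Marshall, I. Olkin and B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

[15] L. Morisset, A. Durmus and A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290.

[16] P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning. *ICLR*, 2024.

[17] A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[19] D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

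[20] J. Wu, P. Bartlett, S. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. *COLT*, 2026. arXiv:2509.17251.

[21] S. Wu, H. Zhang, G. Valiant and C. Ré. On the generalization effects of linear transformations in data augmentation. *ICML*, 2020.

[22] D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster and S. Kakade. The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*, 2021.

# Appendix

## A General Auxiliary Lemmas

Let $z_1,z_2,\dots$ be independent $\mathcal N(0,I_n)$ vectors, with $\sqrt{\lambda_j}z_j$ the $j$-th column of $X$. We use three standard facts.

**(F1)** [18] For $k\ge l$, with probability at least $1-2e^{-t^2/2}$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$.

**(F2)** (Bernstein's inequality with a net, as in [3].) For weights $a_i\ge0$ and $t\ge n$, with probability at least $1-2e^{-t}$,
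$$\Big\|\sum_ia_i(z_iz_i^\top-I)\Big\|\le\tfrac12\sum_ia_i+Ct\max_ia_i .$$

**(F3)** [10] Let $\hat\Omega$ be the second-moment matrix of $n$ independent $\mathcal N(0,\Omega)$ vectors, with $\|\Omega\|\le1$. For $t\ge1$ and $\delta=(\mathrm{tr}\,\Omega+t)/n$, with probability at least $1-e^{-t}$ we have $\|\hat\Omega-\Omega\|\le C(\sqrt\delta+\delta)$.

**Lemma 1 (Weak majorization [14]).** *Let $x,x'\in\mathbb R^k$ be non-increasing, with $\sum_{i\ge l}x_i\ge\sum_{i\ge l}x'_i$ for all $l$. Then $x$ is entrywise at least some convex combination of permutations of $x'$.*

*Proof.* Otherwise a separating hyperplane gives $w\ge0$ with $\langle w,x\rangle<\min_\pi\langle w,\pi x'\rangle$. Let $w^\uparrow$ be the increasing rearrangement of $w$. The rearrangement inequality and summation by parts give $\langle w,x\rangle\ge\langle w^\uparrow,x\rangle\ge\langle w^\uparrow,x'\rangle$, a contradiction. ∎

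**Lemma 2 (Gram matrices).** *Let $a_1\ge a_2\ge\dots\ge0$ be finitely supported. Put $W_a=\frac1n\sum_ia_iz_iz_i^\top$ and $\tau_a=a_N+\frac1n\sum_{i>N}a_i$. With probability at least $1-Ce^{-cn}$:*

*(i) $\|\sum_{i\le N}z_iz_i^\top\|\le Cn$ and $\|\frac1n\sum_{i>N}a_iz_iz_i^\top\|\le C\tau_a$;*

*(ii) $W_a-\frac1na_jz_jz_j^\top\succeq c\tau_aI$ for every $j$;*

*(iii) $\mathrm{eig}_j(W_a)\le C(a_j+\tau_a)$ for $j\le n$, and $\mathrm{eig}_j(W_a)\ge c(a_j+\tau_a)$ for $j\le n/2$.*

*Proof.* Part (i) follows from (F1) and (F2).

For (ii), consider the terms of $W_a$ whose indices have a given parity. The $2n$ terms with $i\le N$ sum to at least $ca_NI$, by (F1). The terms with $i>N$ have total weight at least $\frac12(\sum_{i>N}a_i-a_N)$. By (F2), they sum to at least $(\frac1{4n}\sum_{i>N}a_i-Ca_N)I$. A suitable convex combination of these two lower bounds is at least $c\tau_aI$. Deleting one index leaves one parity class intact.

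The upper bound in (iii) follows from (i), because $\mathrm{eig}_j(W_a)\le\|\frac1n\sum_{i\ge j}a_iz_iz_i^\top\|$. For the lower bound, note that $W_a\succeq\frac{a_j}n\sum_{i\le j}z_iz_i^\top$. Applying (F1) to the first $\lfloor n/2\rfloor$ columns gives $\mathrm{eig}_j(W_a)\ge ca_j$ for all $j\le n/2$. Combine this with (ii). ∎

**Lemma 3 (Random projections).** *Let $P$ be a uniformly random orthogonal projection of rank $p/K$, and let $\Delta=KP-I$. For fixed $x$, we have $\mathbb E[\Delta xx^\top\Delta]\preceq\frac{2K}p\|x\|^2I$.*

*Proof.* Take $\|x\|=1$. By symmetry, the expectation has $x$ as an eigenvector and is scalar on $x^\perp$. The variable $x^\top Px$ has a Beta law, so the eigenvalue along $x$ is $\mathrm{Var}(Kx^\top Px)=2(K-1)/(p+2)$. The trace is $K-1$, so the other eigenvalue is at most $(K-1)/(p-1)$. ∎

The next lemma is an in-expectation form of the ridge bound of [17].

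**Lemma 4 (Ridge upper bound).** *Suppose $\mu>\tau$ and $k=\#\{j:\lambda_j>\mu\}\le n/2$. Then $\mathrm{MSE}(\mathrm{noise}_\mu)\lesssim B(\mu)+\sigma^2V(\mu)$.*

*Proof.* For an index set $T$ and $j\in T$, let
$$G_T=n\mu I+\sum_{i\notin T}\lambda_iz_iz_i^\top,\qquad q_{j,T}=(1+\lambda_jz_j^\top G_T^{-1}z_j)^{-1}.$$
At least $n-k$ eigenvalues of $G_T$ are at most $\ell=n\mu+\|\sum_{i>k}\lambda_iz_iz_i^\top\|$. Since $\sum_{i>k}\lambda_i\le N\mu+n\tau\le5n\mu$, (F2) gives $\|\ell\|_{L^{12}}\lesssim n\mu$.

The vector $z_j$ is independent of $G_T$. Hence $z_j^\top G_T^{-1}z_j\ge\chi/\ell$ for a variable $\chi\sim\chi^2_{n-k}$, which satisfies $\|1/\chi\|_{L^{12}}\lesssim1/n$. Hölder's inequality and $q_{j,T}\le1$ now give
$$\|q_{j,T}\|_{L^6}\lesssim\bar q_j:=\frac{\mu}{\lambda_j+\mu}.$$

Let $Q=\mu(S+\mu I)^{-1}=I-X^\top G_\emptyset^{-1}X$. Flipping the sign of a column of $X$ preserves its law, so $\mathbb E[Q\Lambda Q]$ is diagonal. The expected bias is therefore $\sum_j\theta_j^2\sum_i\lambda_i\mathbb EQ_{ij}^2$. By Sherman–Morrison, $Q_{jj}=q_{j,\{j\}}$, and for $i\ne j$,
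$$Q_{ij}=-\sqrt{\lambda_i\lambda_j}\;q_{j,\{j\}}\,q_{i,\{i,j\}}\;z_i^\top G_{\{i,j\}}^{-1}z_j .$$
The last factor has $L^6$ norm $O(1/(\mu\sqrt n))$. By Hölder's inequality, $\sum_i\lambda_i\mathbb EQ_{ij}^2\lesssim\lambda_j\bar q_j^2(1+V(\mu))$. Also $V(\mu)\le(N+\sum_{i>N}\lambda_i/\mu)/n\le5$. The bias is thus $O(B(\mu))$.

The variance is $\sigma^2\sum_j\lambda_j^2\,\mathbb E\big[q_{j,\{j\}}^2\|G_{\{j\}}^{-1}z_j\|^2\big]\lesssim\sigma^2\sum_j\lambda_j^2\bar q_j^2/(n\mu^2)=\sigma^2V(\mu)$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

**The effective penalty.** For $T\succeq0$ and a unit vector $v$, define
$$\psi(T,v)=\min_{u\perp v}\big[u^\top Tu+(v+u)^\top\mathcal C(T)(v+u)\big].$$
The map $\mathcal C$ is an order-preserving linear map plus a positive semidefinite constant. So for weights $a_k\ge0$ with $\sum_ka_k\le1$,
$$T\succeq\sum_ka_kT_k\quad\Longrightarrow\quad\psi(T,v)\ge\sum_ka_k\psi(T_k,v). \tag{2}$$

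If $v$ lies in the range of $Z\succeq0$, then $1/(v^\top Z^\dagger v)=\min\{w^\top Zw:\langle w,v\rangle=1\}$. Hence, whenever $Tv=tv$ with $t>0$,
$$v^\top(T+\mathcal C(T))^\dagger v=\frac1{t+\psi(T,v)}. \tag{3}$$

Let $s_{-j}$ be the list $s$ with its $j$-th entry deleted. Let $D_j=\mathrm{diag}(s_j,s_{-j},0,\dots,0)$, a $p\times p$ matrix. Define
$$\psi_j(U)=\psi(UD_jU^\top,Ue_1),\qquad h_j=\mathbb E_U\frac{s_j}{s_j+\psi_j(U)}\in[0,1].$$
By Haar invariance, $\psi_j(U)$ has the same law as $\psi(USU^\top,Uv_j)$.

For $i<j$ we have $s_{-j}\ge s_{-i}$ entrywise, so $D_j\succeq(s_j/s_i)D_i$. By (2), $\psi_j/s_j\ge\psi_i/s_i$. Therefore $h_j\le h_i$.

**Part (a).** We have $U^\top\hat\theta=F_USX^\dagger y$, where $F_U=U^\top\big(USU^\top+\mathcal C(USU^\top)\big)^\dagger U$. We may assume that $\beta\ne0$ and that the left side of (a) is finite. Each $F_Uv_j$ is then integrable, because $\sigma>0$ and $\Lambda\succ0$.

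The orthogonal matrix $O=2v_jv_j^\top-I$ commutes with $S$ and fixes $v_j$, so $F_{UO}v_j=OF_Uv_j$. Thus $\mathbb E_UF_Uv_j$ is fixed by $O$, and is a multiple of $v_j$. By (3), the multiple is $h_j/s_j$. It follows that $\mathbb E_UU^\top\hat\theta=HX^\dagger y$, and Jensen's inequality gives (a).

**Part (b).** Write $\hat\Gamma=\Gamma_m(s)$ and $\Theta_l=\sum_{k\ge l}s_k$, so that $\Theta_l\le\hat\Gamma\,\Theta_{l+1}$ for $l<m$. Fix $i\le j\le m$.

The entries of $s_{-i}$ from position $l$ onward sum to at least $\Theta_{l+1}$. The corresponding sum for $s_{-j}$ equals $\Theta_{l+1}$ if $l\ge j$, and is at most $\Theta_l$ if $l<j$. Lemma 1 therefore applies to $s_{-i}$ and $s_{-j}/\hat\Gamma$. It yields convex weights $a_\pi$ and permutation matrices $O_\pi$ fixing $e_1$ such that
$$D_i\succeq\hat\Gamma^{-1}\sum_\pi a_\pi O_\pi D_jO_\pi^\top .$$
By (2), $\psi_i(U)\ge\hat\Gamma^{-1}\sum_\pi a_\pi\psi_j(UO_\pi)$.

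Let $t_j$ be a median of $\psi_j$. The function $x\mapsto x/(s_i+x)$ is increasing and concave, so
$$1-h_i\ \ge\ \mathbb E\frac{\psi_j/\hat\Gamma}{s_i+\psi_j/\hat\Gamma}\ \ge\ \frac12\,\frac{t_j/\hat\Gamma}{s_i+t_j/\hat\Gamma}\qquad(i\le j\le m). \tag{4}$$
The definition of a median also gives
$$h_j\ge\frac12\frac{s_j}{s_j+t_j},\qquad1-h_j\ge\frac12\frac{t_j}{s_j+t_j}. \tag{5}$$

If $t_j\le s_j$ for all $j\le m$, then (5) proves (b) with $\nu=0$. Otherwise, let $j^*$ maximize $t_j$ among the indices $j\le m$ with $t_j>s_j$, and set $\nu=t_{j^*}/\sqrt{\hat\Gamma}$.

- For $j\le m$ we have $t_j\le\max(s_j,t_{j^*})$, so $s_j+t_j\le2\sqrt{\hat\Gamma}(s_j+\nu)$. Then (5) gives the bound on $h_j$.
- For $i\le j^*$, inequality (4) with $j=j^*$ gives the bound on $1-h_i$.
- For $i>j^*$, monotonicity and (5) give $1-h_i\ge1-h_{j^*}\ge1/4$.

**Part (c).** Put $a=\eta(1-s_2/s_1)$ and $a'=(s_2-as_k)/s_1$. Then $0\le a'\le s_2/s_1$, so $a+a'\le a/\eta+a'\le1$. Entrywise, $s_{-1}\le s_{-2}$ and $s_{-k}\le s_{-2}/\eta$. Hence $D_2\succeq aD_k+a'D_1$, and (2) gives $\psi_2\ge a\psi_k+a'\psi_1$.

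We also have $s_2=as_k+a's_1$, and
$$\frac{s_j\psi_j}{s_j+\psi_j}=\min_x\,\big[s_j(1-x)^2+\psi_jx^2\big].$$
The minimum of a sum is at least the sum of the minima. Taking expectations gives
$$s_2(1-h_2)\ge as_k(1-h_k)+a's_1(1-h_1).$$
This rearranges to $s_2(h_1-h_2)\ge as_k(h_1-h_k)$. ∎

### B.2 Proof of Theorem 2

**Bias–variance decomposition.** Let $u_j=Xv_j/\sqrt{ns_j}$ be the unit eigenvectors of $W_\lambda=XX^\top/n$. Put $\omega_j=u_j^\top W_{\lambda^2}u_j=s_jv_j^\top\Lambda v_j$.

Flipping column signs of $X$ preserves its law and its singular values, and conjugates $H$ by the same signs. The cross terms $\theta_i\theta_j$ therefore vanish from the expected bias. Keeping only the diagonal entries of $I-\beta H$, Theorem 1(a) gives
$$\mathbb E\|\beta U^\top\hat\theta-\theta\|_\Lambda^2\ \ge\ \mathbb E\Big[\sum_{j\le p}\lambda_j\theta_j^2(1-\beta H_{jj})^2+\frac{\beta^2\sigma^2}n\sum_{j\le d}\frac{h_j^2\omega_j}{s_j^2}\Big]. \tag{6}$$
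In this proof, $\beta=1$.

**A good event.** We work on the event that Lemma 2 holds for both $(\lambda_i)$ and $(\lambda_i^2)$, and that the indices $j>N$ with $\|z_j\|^2\le2n$ carry at least half of $\sum_{j>N}\lambda_j\theta_j^2$. Using Markov's inequality for the last condition, this event has probability at least $1-Ce^{-cn}\ge1/2$. Write $\tau_2=\tau_{\lambda^2}$, and note that $\tau_2\le\tau^2$.

Lemma 2(i) and Cauchy–Schwarz give
$$s_j\le\frac1n\sum_{i\le N}\lambda_i\langle z_i,u_j\rangle^2+C\tau\le C\sqrt{\omega_j}+C\tau .$$
Together with Lemma 2(iii), this shows that for a large enough constant $C_1$,
$$j\le\min(p,n/2)\ \text{ and }\ \lambda_j\ge C_1\tau\quad\Longrightarrow\quad s_j\asymp\lambda_j\ \text{ and }\ \omega_j\gtrsim s_j^2. \tag{7}$$

Let $m_0=\min(p,\lfloor n/4\rfloor)$. We distinguish two cases.

- **Case I:** $\lambda_{m_0}\ge C_1\tau$. Set $m=m_0$.
- **Case II:** $\lambda_{m_0}<C_1\tau$. Then $\tau>0$, so $p\ge N$ and $d=n$. Set $m=n$.

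**The empirical gap factor.** For $l<m_0$, the range $l<i\le n/2$ contains at least $n/4$ indices. By Lemma 2(iii) and the monotonicity of $\lambda$,
$$\sum_{i>l}s_i\ \gtrsim\sum_{l<i\le n/2}(\lambda_i+\tau)\ \gtrsim\sum_{l<i\le N}\lambda_i+n\tau\ \gtrsim\ \sum_{i>l}\lambda_i+n\tau .$$
Since $s_l\lesssim\lambda_l+\tau$, we get $s_l/\sum_{i>l}s_i\lesssim\Gamma$. In Case II, Lemma 2(ii) and (iii) also give $s_l\asymp\tau$ for $m_0\le l\le n$. Hence $\Gamma_m(s)\lesssim\Gamma$ in both cases.

Let $\nu$ be given by Theorem 1(b), and put $\mu=\nu+\tau$.

**Bias.** If $\mu=0$, then $B(\mu)=0$ and there is nothing to prove. Otherwise let $Q=I-X^\top(XX^\top+n\nu I)^{-1}X$. Theorem 1(b) gives $I-H\succeq c\,\Gamma^{-1/2}Q$. By Sherman–Morrison and Lemma 2(ii),
$$Q_{jj}\ge\Big(1+\frac{C\lambda_j\|z_j\|^2}{n\mu}\Big)^{-1}.$$
For $j\le N$, Lemma 2(i) gives $\|z_j\|^2\le Cn$, so $Q_{jj}\gtrsim\mu/(\lambda_j+\mu)$. For $j>N$ we have $\lambda_j\le\mu$, so $Q_{jj}\gtrsim1$ on indices carrying at least half of the tail signal. Thus
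$$\sum_j\lambda_j\theta_j^2(1-H_{jj})^2\gtrsim B(\mu)/\Gamma .$$

**Variance.** By Theorem 1(b), $\sum_jh_j^2\omega_j/s_j^2\gtrsim\Gamma^{-1}\sum_{j\le m}\omega_j/(s_j+\nu)^2$. We claim that
$$\sum_{j\le m}\frac{\omega_j}{(s_j+\nu)^2}\ \gtrsim\ \sum_{j\le m_0}\frac{\lambda_j^2+\tau_2}{(\lambda_j+\mu)^2}. \tag{8}$$
In Case I, this follows from (7) and $\tau_2\le\tau^2\lesssim\lambda_j^2$. In Case II, the left side equals $\mathrm{tr}[(W_\lambda+\nu I)^{-2}W_{\lambda^2}]$. By von Neumann's trace inequality, it is at least $\sum_j\mathrm{eig}_j(W_{\lambda^2})/(s_j+\nu)^2$. Lemma 2(iii) then gives (8).

The ratio $\lambda_j/(\lambda_j+\mu)$ is non-increasing in $j$. The right side of (8) is therefore at least $c\sum_{j\le\min(p,N)}\lambda_j^2/(\lambda_j+\mu)^2$. If $p>N$, then $\tau_2\le\mu^2$ shows that each of its $\lfloor n/4\rfloor$ terms is at least $\tau_2/(2\mu^2)$. It is then also at least $c\sum_{j>N}\lambda_j^2/\mu^2$. So (8) is at least $c\,nV(\mu)$.

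**Conclusion.** On the good event, the bracket in (6) is at least $c\,\Gamma^{-1}[B(\mu)+\sigma^2V(\mu)]\ge cR^\star/\Gamma$. This proves the lower bound.

For the comparison with Gaussian noise, fix $\mu>\tau$. If at most $n/2$ eigenvalues exceed $\mu$, apply Lemma 4. Otherwise $V(\mu)\ge1/8$. Letting the noise level tend to infinity then gives risk $\|\theta\|_\Lambda^2\le8\,\mathrm{SNR}\cdot\sigma^2V(\mu)$. Take the infimum over $\mu>\tau$, which equals $R^\star$ by continuity. ∎

### B.3 Proof of Theorem 3

Let the mean be $aI$. If $a=0$, then $\hat\theta=0$ and the claim is immediate. Otherwise $g/a$ is unbiased, and the estimator for $g$ is $\beta=1/a$ times the estimator for $g/a$. So (6) applies, with $H$ the filter of $g/a$.

Let $k=\lceil n^{1/(2\alpha+1)}\rceil$. Since $\tau\lesssim n^{-\alpha}$, implication (7) applies to all $j\le k$ on the good event. Also $\mathbb E\|S-\Lambda\|_F^2\le2(\mathrm{tr}\Lambda)^2/n$. With probability at least $1/2$, both the good event and $\|S-\Lambda\|^2\lesssim1/n$ hold, and we assume this.

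Then $\eta\gtrsim1$, $s_2\asymp1$ and $1-s_2/s_1\gtrsim1$. Theorem 1(c) gives
$$h_1-h_2\gtrsim\lambda_k(h_1-h_k).$$

For $i\in\{1,2\}$, every eigenvalue of $S$ other than $s_i$ is at distance at least $c$ from $\lambda_i$. Hence $1-\langle e_i,v_i\rangle^2\lesssim\|(S-\lambda_iI)e_i\|^2\lesssim1/n$. Since $0\preceq H\preceq h_1I$, it follows that $|H_{ii}-h_i|\lesssim h_1/n$.

There are three possibilities.

1. If $\beta h_1\le1/2$, then $\beta H_{11}\le1/2$, and the bias term in (6) is at least $1/4$.
2. If $\beta h_1>1/2$ and $h_k\ge h_1/2$, then $\beta h_j\ge1/4$ for all $j\le k$. By (7), the variance term is at least $ck/n$.
3. If $\beta h_1>1/2$ and $h_k<h_1/2$, then $\beta(H_{11}-H_{22})\ge\beta h_1(c\lambda_k-C/n)\gtrsim\lambda_k$. One of $|1-\beta H_{11}|$ and $|1-\beta H_{22}|$ is then at least $c\lambda_k$, so the bias term is at least $c\lambda_k^2$.

Finally, $k/n\asymp\lambda_k^2\asymp n^{-2\alpha/(2\alpha+1)}$. ∎

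## C Proofs for the Constructions

### C.1 Proof of Theorem 4

**The estimator.** For the signed crop, objective (1) equals
$$\frac1K\sum_k\Big[\big\|XU^\top P_k\vartheta/w_k-y\big\|^2+\frac{nk\mu}K\big\|P_k\vartheta/w_k\big\|^2\Big].$$
It separates over the blocks. With $\Pi_k=KU^\top P_kU$, we obtain
$$U^\top\hat\theta=\sum_kw_kL_ky,\qquad L_k=\Pi_kX^\top(X\Pi_kX^\top+nk\mu I)^{-1}.$$
We compare $L_ky$ with the full ridge estimator $\rho_k=X^\top(XX^\top+nk\mu I)^{-1}y$.

**Moment bounds.** Define
$$\gamma=\|\Lambda^{1/2}(S+\mu I)^{-1}\Lambda^{1/2}\|,\qquad\widehat{\mathrm{df}}=\mathrm{tr}[S(S+\mu I)^{-1}],\qquad\mathrm{df}=\sum_j\frac{\lambda_j}{\lambda_j+\mu}.$$
By definition, $\Lambda\preceq\gamma(S+\mu I)$.

Apply (F3) to $\Omega=\Lambda(\Lambda+C_0\mu I)^{-1}$, whose trace is at most $n/C_0$. For a large constant $C_0$, it gives $S+C_0\mu I\succeq\frac12(\Lambda+C_0\mu I)$ with probability at least $1-e^{-cn}$. On that event, $\gamma\le2C_0$. We always have $\gamma\le\lambda_1/\mu\le n$.

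Next, $[(S+\mu I)^{-1}]_{jj}\ge1/(S_{jj}+\mu)$ implies $\widehat{\mathrm{df}}\le\sum_j\frac{\lambda_j}{\lambda_j+\mu}\max(1,\|z_j\|^2/n)$. Consequently,
$$\|\gamma\|_{L^4}\lesssim1,\qquad\|\widehat{\mathrm{df}}\|_{L^4}\lesssim\mathrm{df},\qquad\|\mathrm{tr}S\|_{L^4}\lesssim\mathrm{tr}\Lambda . \tag{9}$$

**The error from cropping.** Let $\Delta_k=\Pi_k-I$ and $\zeta=(XX^\top+nk\mu I)^{-1}y$. Then $y=(X\Pi_kX^\top+nk\mu I)\zeta-X\Delta_k\rho_k$. Applying $L_k$ gives
$$L_ky-\rho_k=\Delta_k\rho_k-L_kX\Delta_k\rho_k .$$

For any $y'$, the vector $\vartheta=L_ky'$ minimizes $\frac1n\|X\vartheta-y'\|^2+\frac{k\mu}K\|\vartheta\|^2$ over a subspace. Thus $\vartheta^\top(S+\frac{k\mu}KI)\vartheta=\frac1n\langle X\vartheta,y'\rangle$. By Cauchy–Schwarz, this quantity is at most $\|y'\|^2/n$. Hence $\|L_ky'\|_\Lambda^2\le K\gamma\|y'\|^2/n$.

Since $U$ is independent of $(X,y)$, Lemma 3 gives
$$\mathbb E_U\|L_ky-\rho_k\|_\Lambda^2\le\frac{4K}p\big(\mathrm{tr}\Lambda+K\gamma\,\mathrm{tr}S\big)\|\rho_k\|^2 .$$
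Also $\mathbb E_\varepsilon\|\rho_k\|^2\le\|\theta\|^2+\sigma^2\widehat{\mathrm{df}}/(n\mu)$. Using (9), Hölder's inequality, $p\ge n$ and $\mathrm{tr}\Lambda\le n\mu$, we conclude that
$$\mathbb E\|L_ky-\rho_k\|_\Lambda^2\lesssim\frac{\|\theta\|^2\,\mathrm{tr}\Lambda+\sigma^2\,\mathrm{df}}n. \tag{10}$$

**Variance of $\sum_kw_k\rho_k$.** Given $X$, the variance of each $\rho_k$ is $\frac{\sigma^2}n\mathrm{tr}[\Lambda S(S+k\mu I)^{-2}]\le\sigma^2\gamma\,\widehat{\mathrm{df}}/n$. By (9), the expected variance of the sum is $O(\sigma^2\mathrm{df}/n)$.

**Bias of $\sum_kw_k\rho_k$.** Since $\sum_kw_k=1$, the bias vector is $q(S)\theta$ up to sign, where partial fractions give
$$q(t)=\sum_{k=1}^Kw_k\frac{k\mu}{t+k\mu}=\prod_{k=1}^K\frac{k\mu}{t+k\mu}\le\Big(\frac{K\mu}{t+\mu}\Big)^K .$$
So $\|q(\Lambda)\theta\|_\Lambda^2$ is at most a constant times the first term of the theorem.

Put $f_k=k\mu(\Lambda+k\mu I)^{-1}\theta$, which satisfies $\|f_k\|_\Lambda^2\le k\mu\|\theta\|^2$. The resolvent identity gives
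$$q(S)\theta-q(\Lambda)\theta=\sum_kw_k(S+k\mu I)^{-1}(\Lambda-S)f_k .$$
Each term satisfies
$$\|(S+k\mu I)^{-1}(\Lambda-S)f_k\|_\Lambda^2\le\frac\gamma{k\mu}\|(\Lambda-S)f_k\|^2 .$$
The variable $\|(\Lambda-S)f_k\|^2$ has mean at most $2\,\mathrm{tr}(\Lambda)\|f_k\|_\Lambda^2/n$. It is a nonnegative Gaussian polynomial of degree four, so by hypercontractivity its $L^2$ norm has the same order. By (9),
$$\mathbb E\|q(S)\theta-q(\Lambda)\theta\|_\Lambda^2\lesssim\|\theta\|^2\,\mathrm{tr}(\Lambda)/n .$$
Adding the bias, the variance and (10) proves the theorem. ∎

### C.2 Proof of Proposition 1

The ratio in Definition 2 equals $p-1$ at $l=1$ and is at most $1$ for $l>1$, so $\Gamma=p$. Both augmentations are rotation equivariant, so we take $U=I$.

By (F1), the event $\mathcal E=\{\Lambda/2\preceq S\preceq2\Lambda\}$ has probability at least $1-2e^{-cn}$. On $\mathcal E$ we have $s_1\in[1/2,2]$, and $s_j\in[\epsilon/2,2\epsilon]$ for $j\ge2$.

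**Gaussian noise.** Work on $\mathcal E$. If $\mu\le\epsilon$, the variance is at least $\frac1{2n}\sum_js_j^2/(s_j+\mu)^2\ge p/(18n)$. If $\mu>\epsilon$, the bias is at least $[\mu(S+\mu I)^{-1}]_{11}^2\ge\mu^2/(S_{11}+\mu)^2\ge\epsilon^2/9$. In both cases, $\mathrm{MSE}(\mathrm{noise}_\mu)\gtrsim p^{-4}$.

**Random rotation.** The estimator is the spectral filter with $h_j=s_j/(s_j+\kappa(\mathrm{tr}S-s_j))$. On $\mathcal E$, we have $1-h_1\le4\kappa/(p-1)$, and $h_j\le4\epsilon/\kappa$ for $j\ge2$. Also,
$$\sum_{j\ge2}\langle e_1,v_j\rangle^2\le4\|(S-I)e_1\|^2=4\|(S-\Lambda)e_1\|^2,$$
and the right side has mean $O(1/n)$. Since $\Lambda\preceq2S$ on $\mathcal E$, this event contributes at most
$$2\,\mathbb E\,\mathbf 1_{\mathcal E}\Big[\sum_js_j(1-h_j)^2\langle e_1,v_j\rangle^2+\frac1n\sum_jh_j^2\Big]\lesssim\frac{\kappa^2}{p^2}+\frac{1+p\epsilon^2/\kappa^2}n\lesssim p^{-5}$$
to the risk.

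Off $\mathcal E$, we use $S+\mathcal C(S)\succeq\kappa\,\mathrm{tr}(S)I$. It gives $\|\hat\theta\|^2\le\|y\|^2/(n\kappa^2S_{11})$, which has $L^2$ norm $O(p^3)$. The complement of $\mathcal E$ therefore contributes $O(p^3e^{-cn})$. Hence $\mathrm{MSE}(\mathrm{rot}_\kappa)\lesssim p^{-5}$, and the ratio of the two risks is at least $cp=c\,\Gamma$. ∎
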